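# A SHORT CONVERGENCE PROOF FOR THE BOOSTED PROXIMAL DIFFERENCE-OF-CONVEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Hu, Dong and Qin for the boosted proximal difference-of-convex algorithm. The objective $F=f+g-h$ is bounded below, $f$ is convex with Lipschitz gradient, $g$ is convex and continuously differentiable, and $h$ is strongly convex. The theorem says that the iterates converge to a critical point if they have one cluster point at which $F$ satisfies the strong Kurdyka–Łojasiewicz inequality and near which $\nabla g$ is Lipschitz. Earlier proofs trap the iterates in a ball by induction, bound the length of the sequence, and apply the Cauchy criterion. We replace these steps by one observation: the truncated distance to the cluster point, plus a multiple of the desingularized objective gap, is eventually nonincreasing. The known rates for power desingularizing functions follow from the same estimates.

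**Keywords.** Boosted proximal difference-of-convex algorithm; Lyapunov function; Strong Kurdyka–Łojasiewicz inequality; Truncated distance.

**2020 Mathematics Subject Classification.** 49J52, 65K05, 90C26.

## 1. Introduction

We consider the difference-of-convex (DC) program

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)-h(x),\tag{1.1}$$

where $f,g,h$ are convex. A typical instance is a data-fitting term $f$ with a nonconvex regularizer $g-h$.

The DC algorithm (DCA) for (1.1) repeatedly replaces $h$ by an affine minorant; see [1]. The proximal DCA of Gotoh et al. [2] also replaces $f$ by a quadratic majorant. Aragón Artacho et al. [3, 4] accelerated the DCA by a line search beyond the computed point, obtaining the boosted DCA (BDCA). Hu et al. [5] added this line search to the proximal DCA and called the method BpDCA. Their main result [5, Theorem 3.2] is that, under Assumptions 1–3 below, the whole sequence converges to any cluster point $x^*$ at which $F$ satisfies the strong Kurdyka–Łojasiewicz (KL) inequality and near which $\nabla g$ is Lipschitz.

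Proofs of such results rest on the estimate

$$\|x^{k+1}-x^k\|\le M\big(\phi(r_k)-\phi(r_{k+1})\big),\qquad r_k:=F(x^k)-F(x^*),\tag{1.2}$$

or a variant of it, where $\phi$ is the function in the KL inequality. The difficulty is that (1.2) is available only when $x^k$ lies in a small ball $\mathbb B(x^*,\delta)$. The usual remedy has four steps:

1. select an index at which $\|x^k-x^*\|+M\phi(r_k)$ is small;
2. show, by induction on partial sums or by a first exit argument, that no later iterate leaves the ball;
3. sum (1.2) to obtain finite length;
4. apply the Cauchy criterion.

This scheme is used, with variations, by Absil et al. [6], Attouch et al. [7] and Bento et al. [8], and for boosted methods in [4, 5, 9]. Bolte et al. [10] avoid the induction by making the KL inequality uniform. Their argument requires a bounded sequence and the KL inequality at every cluster point, and neither is assumed in [5].

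In this paper, we prove the theorem of [5] under its original hypotheses and without these four steps. We show that

$$\min\{\|x^k-x^*\|,\delta\}+M\phi(r_k)\tag{1.3}$$

is nonincreasing for large $k$, *wherever $x^k$ lies*. Inside the ball, this is (1.2) and the triangle inequality. Outside the ball, the first term is already at its maximum, so no estimate is needed. Convergence follows because bounded monotone sequences converge. We also derive the basic properties of the algorithm from a single convex function, the gap between $F$ and its model. This replaces the three auxiliary lemmas of [5], on strong monotonicity, the descent inequality and Clarke calculus.

Estimate (1.2) and its derivation are standard [4, 6]. The untruncated version of (1.3) appears in [4, 5, 8] as the quantity that must be small at the selected index. Passing from a monotone quantity and one cluster point to convergence is familiar from Fejér monotonicity [11, Chapter 5], and the use of a model and its gap comes from majorization-minimization [12, 13]. Our contribution is the truncation in (1.3), which we have not seen used for this purpose, and the resulting short proof.

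Section 2 collects definitions and textbook facts. Section 3 states the algorithm and proves subsequential convergence, convergence of the whole sequence, and the rates.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb B(x,r)$ for a closed ball, and $\partial$ for the convex subdifferential. A function $u$ is *$\mu$-strongly convex*, with $\mu>0$, if $u-\frac\mu2\|\cdot\|^2$ is convex.

We use three textbook facts [11]. A finite convex function on $\mathbb R^n$ is locally Lipschitz and has a subgradient at every point. A differentiable function with monotone gradient is convex. A finite $\mu$-strongly convex function $u$ has a unique minimizer $y$, and

$$u(x)\ge u(y)+\frac\mu2\|x-y\|^2\qquad\forall x\in\mathbb R^n.\tag{2.1}$$

The *Clarke subdifferential* of a locally Lipschitz function $F$ at $x$ is the set $\partial_CF(x)$ of all $w$ such that

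$$\langle w,v\rangle\le\limsup_{z\to x,\ t\downarrow0}\frac{F(z+tv)-F(z)}{t}\qquad\forall v\in\mathbb R^n.\tag{2.2}$$

By [14, Theorem 2.5.1], this set is the convex hull of the limits of gradients of $F$ at points tending to $x$, which is the definition used in [5].

**Definition 2.1.** A locally Lipschitz function $F:\mathbb R^n\to\mathbb R$ satisfies the *strong KL inequality* at $x^*$ if there are $\sigma\in(0,+\infty]$, a neighborhood $U$ of $x^*$, and a concave function $\phi:[0,\sigma)\to[0,+\infty)$ with the following properties: $\phi(0)=0$; $\phi$ is continuously differentiable with $\phi'>0$ on $(0,\sigma)$; and

$$\phi'\big(F(x)-F(x^*)\big)\operatorname{dist}\big(0,\partial_CF(x)\big)\ge1\tag{2.3}$$

whenever $x\in U$ and $0<F(x)-F(x^*)<\sigma$.

## 3. Boosted Proximal Difference-of-Convex Algorithm

### 3.1. Algorithm.

We work under the assumptions of [5]. The functions are real-valued, as Definition 2.1 requires of $F$. Remark 3.2 covers infinite values.

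**Assumption 1.** $h$ is strongly convex.

**Assumption 2.** $f$ and $g$ are convex and continuously differentiable, and $\nabla f$ is Lipschitz with constant $L>0$.

**Assumption 3.** $F$ is bounded below.

**Definition 3.1.** A point $\bar x$ is *critical* for (1.1) if $\nabla f(\bar x)+\nabla g(\bar x)\in\partial h(\bar x)$.

**Algorithm 1** (BpDCA [5]). Choose $\alpha>0$, $\bar\lambda>0$, $\beta\in(0,1)$ and $x^0\in\mathbb R^n$. For $k=0,1,2,\dots$:

1. Pick $\xi^k\in\partial h(x^k)$, and let $y^k$ be the minimizer of
$$u_k(x):=g(x)+f(x^k)-h(x^k)+\langle\nabla f(x^k)-\xi^k,x-x^k\rangle+\frac L2\|x-x^k\|^2.$$
2. Put $d_k:=y^k-x^k$. If $d_k=0$, stop and return $x^k$.
3. Let $\lambda_k$ be the first number $\lambda$ in the list $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ for which
$$F(y^k+\lambda d_k)\le F(y^k)-\alpha\lambda^2\|d_k\|^2.\tag{3.1}$$
4. Put $x^{k+1}:=y^k+\lambda_kd_k=x^k+(1+\lambda_k)d_k$.

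If the algorithm stops, we continue the sequence by repeating the returned point.

**Remark 3.1.** (i) The function $u_k$ differs from the subproblem objective in [5] by a constant. We omit the stopping test $x^{k+1}=x^k$ of [5], which cannot hold when $d_k\ne0$.

(ii) Algorithm 1 is the BDCA for the decomposition $F=(g+\frac L2\|\cdot\|^2)-(h-f+\frac L2\|\cdot\|^2)$. One could therefore deduce its convergence from [4, Section 4], but the proof there contains the same four steps. We use no result of [4] or [5].

### 3.2. Global subsequential convergence.

The model $u_k$ is continuously differentiable and $L$-strongly convex. The condition $\nabla u_k(y^k)=0$ reads

$$\xi^k=\nabla f(x^k)+\nabla g(y^k)+Ld_k.\tag{3.2}$$

**Proposition 3.1.** *Under Assumptions 1 and 2, the following hold at every iteration:*

(i) $F(y^k)\le F(x^k)-\frac L2\|d_k\|^2$;

(ii) *if $d_k\neq0$, then (3.1) holds for all small $\lambda>0$, so Step 3 is well defined;*

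(iii) $\operatorname{dist}(0,\partial_CF(x^k))\le\|\nabla g(x^k)-\nabla g(y^k)\|+L\|d_k\|$.

*Proof.* The gap $e_k:=u_k-F$ equals

$$e_k(x)=\Big[f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\frac L2\|x-x^k\|^2-f(x)\Big]+\Big[h(x)-h(x^k)-\langle\xi^k,x-x^k\rangle\Big].$$

The first bracket is convex, because $x\mapsto Lx-\nabla f(x)$ is monotone by the Cauchy–Schwarz inequality. The second is strongly convex. Both vanish at $x^k$ and have $0$ as a subgradient there. Hence $e_k$ is convex, $e_k(x^k)=0$, and $e_k>0$ elsewhere. In particular, $F\le u_k$, with equality at $x^k$.

(i) By (2.1), $F(y^k)\le u_k(y^k)\le u_k(x^k)-\frac L2\|d_k\|^2=F(x^k)-\frac L2\|d_k\|^2$.

(ii) Convexity and $e_k(x^k)=0$ give $e_k(x^k+(1+\lambda)d_k)\ge(1+\lambda)e_k(y^k)$ for $\lambda>0$. Since $\nabla u_k(y^k)=0$, it follows that

$$F(y^k+\lambda d_k)-F(y^k)\le-\lambda e_k(y^k)+o(\lambda)\qquad(\lambda\downarrow0).$$

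As $e_k(y^k)>0$, this implies (3.1) for small $\lambda$.

(iii) For every $v$ and every $t>0$, we have $F(x^k)-F(x^k-tv)\ge u_k(x^k)-u_k(x^k-tv)$. Taking $z=x^k-tv$ in (2.2) shows that $\nabla u_k(x^k)\in\partial_CF(x^k)$. By (3.2), this vector is $\nabla g(x^k)-\nabla g(y^k)-Ld_k$. □

**Theorem 3.1.** *Under Assumptions 1–3, Algorithm 1 either stops at a critical point or generates an infinite sequence such that:*

(i) *$F(x^k)$ decreases strictly to a finite limit, and $\sum_k\|d_k\|^2<+\infty$;*

(ii) *every cluster point of $\{x^k\}$ is critical.*

*Proof.* If $d_k=0$, then $x^k$ is critical by (3.2). Suppose the algorithm never stops. Proposition 3.1(i) and (3.1) give

$$0<\frac L2\|d_k\|^2\le F(x^k)-F(x^{k+1}),\tag{3.3}$$

and (i) follows from Assumption 3. If $x^{k_i}\to\bar x$, then $y^{k_i}\to\bar x$ by (i), so $\xi^{k_i}\to\nabla f(\bar x)+\nabla g(\bar x)$ by (3.2). Passing to the limit in $h(z)\ge h(x^{k_i})+\langle\xi^{k_i},z-x^{k_i}\rangle$, for each $z$, proves (ii). □

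### 3.3. Global convergence and convergence rate.

We now prove the main theorem of [5].

**Theorem 3.2.** *Let Assumptions 1–3 hold, and let $\{x^k\}$ be generated by Algorithm 1 from any $x^0$. Suppose that $x^*$ is a cluster point of $\{x^k\}$, that $\nabla g$ is Lipschitz on a neighborhood of $x^*$, and that $F$ satisfies the strong KL inequality at $x^*$. Then $x^k\to x^*$, and $x^*$ is critical for (1.1).*

*Proof.* By Theorem 3.1, $x^*$ is critical, and we may assume that the algorithm never stops. Then $d_k\to0$, and by continuity of $F$ the numbers $r_k:=F(x^k)-F(x^*)$ decrease strictly to $0$.

Take $\sigma,U,\phi$ from Definition 2.1. Choose $\delta>0$ such that $\mathbb B(x^*,2\delta)\subset U$ and $\nabla g$ is Lipschitz on this ball, with constant $L_g$. Put $K:=L+L_g$ and $M:=2(1+\bar\lambda)K/L$. From now on, $k$ is large enough that $r_k<\sigma$ and $\|d_k\|\le\delta$.

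We claim that $a_k:=\min\{\|x^k-x^*\|,\delta\}$ satisfies

$$a_{k+1}+M\phi(r_{k+1})\le a_k+M\phi(r_k).\tag{3.4}$$

If $\|x^k-x^*\|>\delta$, then $a_{k+1}\le\delta=a_k$, and (3.4) holds because $\phi$ is increasing.

If $\|x^k-x^*\|\le\delta$, then $x^k,y^k\in\mathbb B(x^*,2\delta)$, so (2.3) and Proposition 3.1(iii) give

$$1\le K\phi'(r_k)\|d_k\|.\tag{3.5}$$

Using $\lambda_k\le\bar\lambda$ with (3.5), then (3.3), and then the concavity of $\phi$, we obtain

$$\begin{aligned}\|x^{k+1}-x^k\|&\le(1+\bar\lambda)K\phi'(r_k)\|d_k\|^2\\&\le M\phi'(r_k)(r_k-r_{k+1})\le M\big(\phi(r_k)-\phi(r_{k+1})\big).\end{aligned}\tag{3.6}$$

Since $a_{k+1}\le\|x^{k+1}-x^*\|\le a_k+\|x^{k+1}-x^k\|$, the claim holds in this case too.

The nonnegative sequences $a_k+M\phi(r_k)$ and $\phi(r_k)$ are thus nonincreasing, so both converge. Hence $a_k$ converges. Its limit is $0$ because $x^*$ is a cluster point, and therefore $x^k\to x^*$. □

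**Remark 3.2.** The wording of the assumptions in [5] allows $g$ and $h$ to take the value $+\infty$. There $g$ is proper, lower semicontinuous and continuously differentiable on an open set containing $\operatorname{dom}h$, and $h$ is subdifferentiable on $\operatorname{dom}h$. Theorem 3.2 remains valid in this setting, with $\infty-\infty=+\infty$ and $x^0\in\operatorname{dom}h$.

Indeed, Assumption 3 forces $\operatorname{dom}g\subset\operatorname{dom}h$, so both domains are the same open convex set $D$. The points $y^k$ and $x^{k+1}$ lie in $D$ by Steps 1 and 3, and $x^*\in D$ because $\nabla g$ is defined near $x^*$. The arguments above then apply on $D$, with Theorem 3.1(ii) used only at $x^*$.

Finite length was not needed for convergence, but it now follows at once. For an infinite run, (3.5) and (3.6) hold for all large $k$, because $x^k\to x^*$. Summing (3.6) gives

$$\|x^k-x^*\|\le\sum_{j\ge k}\|x^{j+1}-x^j\|\le M\phi(r_k)\qquad\text{for all large }k.\tag{3.7}$$

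This yields the rates of [5, Theorem 3.3] by the classical route, which goes back to [15]. The stronger conclusion for $0<\theta<\frac12$ below is due to Bento et al. [8].

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, suppose that $\phi(s)=cs^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$.*

(i) *If $\theta<\frac12$, then Algorithm 1 stops at $x^*$ after finitely many steps.*

(ii) *If $\theta=\frac12$, then $\|x^k-x^*\|=O(q^k)$ for some $q\in(0,1)$.*

(iii) *If $\theta>\frac12$, then $\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.*

*Proof.* Suppose that the algorithm never stops, since otherwise there is nothing to prove. By (3.3) and (3.5), for all large $k$,

$$r_k-r_{k+1}\ge\gamma r_k^{2\theta},\qquad\gamma:=\frac{L}{2K^2c^2(1-\theta)^2}.$$

(i) Since $r_{k+1}>0$, we get $r_k^{1-2\theta}\ge\gamma$, which contradicts $r_k\to0$.

(ii) Here $0<r_{k+1}\le(1-\gamma)r_k$, so (3.7) gives the claim with $q=\sqrt{1-\gamma}$.

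(iii) The function $t\mapsto t^{1-2\theta}$ is convex on $(0,+\infty)$, so

$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)\gamma.$$

Summation gives $r_k=O(k^{-1/(2\theta-1)})$, and (3.7) gives the claim. □

## References

[1] H.A. Le Thi, T. Pham Dinh, DC programming and DCA: thirty years of developments, Math. Program. 169 (2018), 5-68.

[2] J. Gotoh, A. Takeda, K. Tono, DC formulations and algorithms for sparse optimization problems, Math. Program. 169 (2018), 141-176.

[3] F.J. Aragón Artacho, R.M.T. Fleming, P.T. Vuong, Accelerating the DC algorithm for smooth functions, Math. Program. 169 (2018), 95-118.

[4] F.J. Aragón Artacho, P.T. Vuong, The boosted difference of convex functions algorithm for nonsmooth functions, SIAM J. Optim. 30 (2020), 980-1006.

[5] Z. Hu, Q.L. Dong, X. Qin, The boosted proximal difference-of-convex algorithm, J. Appl. Numer. Optim. 5 (2023), 255-269.

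[6] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531-547.

[7] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program. 137 (2013), 91-129.

[8] G.C. Bento, B.S. Mordukhovich, T.S. Mota, Yu. Nesterov, Convergence of descent optimization algorithms under Polyak-Łojasiewicz-Kurdyka conditions, arXiv:2407.00812.

[9] S. Wu, B.V. Dinh, L. Jiao, D.S. Kim, W. Zhu, Convergence analysis of a proximal-type algorithm for DC programs with applications to variable selection, arXiv:1508.03899.

[10] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014), 459-494.

[11] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

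[12] J. Mairal, Optimization with first-order surrogate functions, Proceedings of the 30th International Conference on Machine Learning, 2013.

[13] J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016), 442-465.

[14] F.H. Clarke, Optimization and Nonsmooth Analysis, 2nd ed., SIAM, Philadelphia, 1990.

[15] H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009), 5-16.
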